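# FINITELY MANY KICKS FOR PIECEWISE LINEAR-QUADRATIC PROBLEMS AND POLYHEDRAL MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tendero, Ciril, Darbon and Serna solve basis pursuit exactly by following the steepest descent trajectory of its dual, which they show has finitely many kicks. Langlois and Darbon extended this to the dual lasso, whose Hessian is a multiple of the identity. This paper proves the same property for every convex piecewise linear-quadratic function. The number of kicks on the whole half-line is bounded by a constant that depends only on the matrices of the problem, and not on the observed data, the right-hand sides or the starting point. No strong convexity, boundedness or strict complementarity is assumed. A minimizer, when one exists, is therefore obtained from finitely many explicit arcs and one linear solve. We also prove that kicks never accumulate in finite time for any polyhedral maximal monotone operator perturbed by a real analytic vector field.

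**Key words.** Maximal monotone operator, Steepest descent, Piecewise linear-quadratic function, Compressive sensing, Inverse scale space, Zeno behavior.

**AMS subject classifications.** 34A60, 47H05, 90C20, 90C25.

## 1. Introduction

Many sparse recovery problems, or their duals, take the form

$$(P)\qquad \inf_{\lambda\in\mathbb R^m} g(\lambda),$$

where $g$ is convex and *piecewise linear-quadratic* (PLQ). This means that $\operatorname{dom}g$ is a non-empty finite union of polyhedra, on each of which $g$ is a polynomial of degree at most two. Basis pursuit, the lasso, the elastic net, Huber regression and all feasible convex quadratic programs are of this type. One way to solve $(P)$ is to follow the trajectory

$$\frac{d^+\lambda}{dt}(t)=-\Pi_{\partial g(\lambda(t))}(0),\qquad \lambda(0)=\lambda_0\in\operatorname{dom}g.\tag{1.1}$$

The trajectory has a closed form between its *kicks*, the times at which it passes from one piece or face of $g$ to another. It therefore yields an exact method as soon as the number of kicks is finite.

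Tendero, Ciril, Darbon and Serna [17, Prop. 3.15] proved this finiteness for the dual of basis pursuit,

$$g(\lambda)=\langle\lambda,b\rangle+\chi_{B_\infty}(A^T\lambda).\tag{1.2}$$

Related results for piecewise linear functions are in [4], [7, Chap. VIII] and [11]. The closest later work is that of Langlois and Darbon [9]. They treat (1.2) with an added term $\frac\alpha2|\lambda|^2$, and they anticipate extensions to other problems with polyhedral constraints.

In these works the path is a polygonal line. For (1.2), each face carries a single velocity and the speed drops at every kick, so it is enough to count faces. With general Hessians the path is curved, the velocity may be continuous at a kick, and a piece may be visited several times (example 4.3). Counting then gives nothing. Kicks might accumulate at a finite time, or continue forever while the trajectory winds around its limit. We exclude both possibilities.

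i) For every convex PLQ function, (1.1) has at most $C$ kicks on $(0,+\infty)$. The constant $C$ depends only on the Hessians of the pieces and on the normals of the hyperplanes that delimit them (theorem 3.7).

ii) Let $T$ be maximal monotone with a graph that is a finite union of polyhedra, and let $F$ be real analytic. Every solution of $\lambda'\in F(t,\lambda)-T(\lambda)$ on a compact interval has finitely many kicks (theorem 3.4).

In control theory, ii) is called the absence of Zeno behavior. It is known for continuous piecewise analytic or conewise linear right-hand sides [5, 16], and for linear complementarity systems with a P-matrix [14]. Here the velocity is discontinuous. We are not aware of an earlier proof of ii), even for projected dynamical systems [6] on a general polyhedron.

Several tools are adapted from elsewhere. Iterated Lie derivatives were used by Sussmann [15, 16] to bound numbers of switchings, and lemma 3.3 is a vector-valued relative of his zero-counting lemma. Induction on the set of walls that are met is familiar from billiards [3]. The decrease of the Rayleigh quotient along homogeneous gradient flows is classical, see [2]. We combine it with the length argument of Łojasiewicz, in the spirit of [8]. The loss of speed at a jump is the mechanism of [7, 17]. Here it is applied to a rescaled normal component of the velocity, so that it remains useful when the jumps tend to zero.

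**Outline of the paper.** Section 2 describes the algorithm. Section 3 states the results that justify it. Section 4 gives applications, and examples on the role of the assumptions. Section 5 concludes. The proofs are in appendix 6, the notations in appendix 7, and the background results in appendix 8.

## 2. An Algorithm Solving $(P)$

Consider affine functions $h_i(\lambda)=\langle n_i,\lambda\rangle-\beta_i$ with $n_i\neq0$, for $i=1,\dots,N$. The hyperplanes $\{h_i=0\}$ are the *walls*. A *cell* is a non-empty set obtained by prescribing the sign, in $\{-,0,+\}$, of every $h_i$.

A cell $\sigma$ is relatively open in the intersection $L_\sigma$ of the walls that contain it. Let $\pi_\sigma$ be the orthogonal projection onto $L_\sigma$, and let $P_\sigma$ be its linear part.

A *kick* of a curve is an interior time that has no neighborhood on which the curve stays in one cell. Thus hitting, leaving, crossing and grazing a wall all count as kicks.

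For a convex PLQ function $g$, we take as walls the hyperplanes of the inequalities that describe its pieces. Then $\operatorname{dom}g$ is a union of cells. On the closure of each such cell $\sigma$, the function $g$ equals a polynomial $q$ of degree at most two. We set

$$g_\sigma:=q\circ\pi_\sigma,\qquad Q_\sigma:=\nabla^2g_\sigma=P_\sigma(\nabla^2q)P_\sigma .\tag{2.1}$$

Since $g$ is convex on $\sigma$, the matrix $Q_\sigma$ is positive semidefinite. The gradient flow of $g_\sigma$ issued from a point $\lambda_k$ is

$$\gamma_\sigma(t)=\lambda_k-\Big(\int_0^te^{-sQ_\sigma}\,ds\Big)\nabla g_\sigma(\lambda_k).\tag{2.2}$$

The algorithm follows such an arc for as long as

$$\gamma_\sigma(t)\in\sigma\quad\text{and}\quad-\gamma_\sigma'(t)\in\partial g(\gamma_\sigma(t)).\tag{2.3}$$

**Algorithm 2.1.** Minimization of a convex PLQ function.

**Input:** $g$ and $\lambda_0\in\operatorname{dom}g$. Set $k:=0$.

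1. Find the cell $\sigma\subset\operatorname{dom}g$ for which (2.3) holds for all small $t>0$.
2. Let $\Delta_k\in(0,+\infty]$ be maximal such that (2.3) holds on $(0,\Delta_k)$.
3. If $\Delta_k<+\infty$, set $\lambda_{k+1}:=\gamma_\sigma(\Delta_k)$ and $k:=k+1$, and return to step 1.
4. If $\nabla g_\sigma(\lambda_k)$ is in the range of $Q_\sigma$, output $\bar\lambda:=\lambda_k-Q_\sigma^\dagger\nabla g_\sigma(\lambda_k)$. Otherwise report that $\inf g=-\infty$.

*Remark* 2.1. The graph of $\partial g$ is a finite union of polyhedra (theorem 8.2). Hence (2.3) is a Boolean combination of sign conditions on functions $a+a't+\sum_ja_je^{-\mu_jt}$ with real $\mu_j$. Each such function vanishes identically or has finitely many zeros. Step 1 is thus a finite search, and step 2 is a scalar root-finding problem. We regard these operations as exact and study the number of iterations.

## 3. From Polyhedral Maximal Monotone Operators to Finitely Many Kicks

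We first treat bounded time intervals, where no gradient structure is needed. We then turn to the half-line.

Call an operator *polyhedral* if its graph is a finite union of polyhedra.

**Proposition 3.1** (and definition: walls of an operator). *Let $T$ be a polyhedral maximal monotone operator on $\mathbb R^m$. There is a finite family of walls such that, for each cell $\sigma$ meeting $\operatorname{dom}T$, some matrix $M_\sigma$ and vector $c_\sigma$ satisfy*

$$P_\sigma\xi=M_\sigma\lambda+c_\sigma\qquad\text{for all }\lambda\in\sigma,\ \xi\in T(\lambda).\tag{3.1}$$

*If $T=\partial g$ with $g$ convex PLQ, one can take the walls of section 2 and $M_\sigma\lambda+c_\sigma=\nabla g_\sigma(\lambda)$.*

*Proof.* See appendix 6.1. ∎

Fix such an operator and such walls. Let $F$ be real analytic on an open set $\Omega\subset\mathbb R\times\mathbb R^m$. A *solution* is an absolutely continuous curve $\lambda:[0,\bar t\,]\to\mathbb R^m$, with graph in $\Omega$, such that

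$$\lambda'(t)\in F(t,\lambda(t))-T(\lambda(t))\quad\text{for a.e. }t.\tag{3.2}$$

To each cell meeting $\operatorname{dom}T$ we attach the analytic field

$$V_\sigma(t,\lambda):=P_\sigma F(t,\lambda)-M_\sigma\lambda-c_\sigma .$$

**Proposition 3.2** (Properties of the velocity). *A solution has a bounded, right-continuous right derivative $v$ on $[0,\bar t\,)$. In addition:*

1. *For a.e. $t$, we have $v(t)=V_\sigma(t,\lambda(t))$, where $\sigma$ is the cell of $\lambda(t)$.*
2. *Let $v_-$ be a cluster value of $v(t')$ as $t'\uparrow t<\bar t$. Then $v_--v(t)$ is a linear combination of the normals of the walls through $\lambda(t)$, and*

$$\langle v_--v(t),\,v(t)\rangle\ge0.\tag{3.3}$$

*Proof.* See appendix 6.2. ∎

To exploit (3.3) we need to control the directions of vectors that may be arbitrarily small. Write $\widehat X:=X/|X|$. Call a curve $X$ *$\varepsilon$-steady* on an interval if it vanishes identically there, or if it has no zero there and the values of $\widehat X$ form a set of diameter at most $\varepsilon$.

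**Lemma 3.3** (Directions in a triangular system). *Let $X_1,\dots,X_r$ be Lipschitz curves in a Euclidean space, defined on an interval $J$ of length at most one. Put $X_{r+1}:=0$ and assume that*

$$|X_j'-X_{j+1}|\le B\,(|X_1|+\dots+|X_j|)\quad\text{a.e., for }j=1,\dots,r.\tag{3.4}$$

*For every $\varepsilon\in(0,1)$, one can cut $J$ into at most $C(r,B,\varepsilon)$ intervals on each of which $X_1$ is $\varepsilon$-steady.*

*Proof.* See appendix 6.3. ∎

**Theorem 3.4** (Kicks do not accumulate). *Let $T$ be polyhedral and maximal monotone, and let $F$ be real analytic.*

1. *Every solution of (3.2) has finitely many kicks, and is analytic between them.*
2. *If $F(t,\lambda)=H\lambda+c$, every time interval of length one contains at most $\kappa$ kicks. The constant $\kappa$ depends only on $H$, the matrices $M_\sigma$ and the normals $n_i$.*

*Proof.* See appendix 6.4. ∎

**Counting the kicks on the half-line.** The argument is an induction that removes walls, pieces and dimensions. The following class of curves is stable under these operations.

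**Definition 3.5** (Descent curve). *A* datum *consists of a Euclidean space $E$, finitely many non-zero vectors $(n_i)_{i\in I}$, finitely many symmetric positive semidefinite operators $(Q_\sigma)_{\sigma\in\Sigma}$, and a number $\kappa$.*

*Let $J\subset(0,+\infty)$ be an open interval. A continuous curve $\lambda:J\to E$ is a* descent curve *for this datum if there are walls with normals $n_i$, and quadratic polynomials $g_\sigma$ with Hessians $Q_\sigma$, such that:*

- **(D1)** *Every interval of length one contains at most $\kappa$ kicks.*
- **(D2)** *On each component of $J$ minus the kicks, $v:=\lambda'=-\nabla g_\sigma(\lambda)$ for an index $\sigma\in\Sigma$, called the* mode *in use.*
- **(D3)** *At a kick $t$ from mode $\sigma$ to mode $\sigma'$, we have $g_\sigma=g_{\sigma'}$ on the intersection $L(t)$ of the walls through $\lambda(t)$. Moreover $\langle v(t-)-v(t+),v(t+)\rangle\ge0$.*

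**Proposition 3.6** (Descent curves have boundedly many kicks). *The number of kicks of a descent curve is at most a constant that depends only on the datum.*

*Proof.* See appendix 6.5. ∎

The main result follows from theorem 3.4 and proposition 3.6.

**Theorem 3.7** (Finitely many kicks for every convex PLQ function). *Let $g$ be convex PLQ. For every $\lambda_0\in\operatorname{dom}g$, the trajectory (1.1) has at most $C$ kicks on $(0,+\infty)$. The constant $C$ depends only on the normals $n_i$ and on the Hessians of the pieces of $g$. In particular it is independent of $\lambda_0$, of the offsets $\beta_i$, and of the linear and constant terms of the pieces.*

*Algorithm 2.1 computes this trajectory and stops after at most $C+1$ iterations. It outputs a minimizer of $g$, or correctly reports that $\inf g=-\infty$.*

*Proof.* See appendix 6.6. ∎

Convexity can be relaxed for bounded trajectories.

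**Corollary 3.8** (Weakly convex functions). *Let $g=g_0-\frac\mu2|\cdot|^2$, with $g_0$ convex PLQ and $\mu\ge0$. Every bounded solution of $\lambda'\in\mu\lambda-\partial g_0(\lambda)$ on $[0,+\infty)$ has finitely many kicks.*

*Proof.* See appendix 6.7. ∎

*Remark* 3.9. If all the Hessians vanish and $g$ is bounded below, the last arc is constant. Theorem 3.7 then gives the convergence in finite time of [17, Prop. 3.15]. For the Hessian $\alpha\,\mathrm{Id}$ it gives the finiteness theorem of [9]. Our constant is not explicit, so for (1.2) it does not replace the count $4^n$ of [17], where $n$ is the number of columns of $A$.

## 4. Examples

*Example* 4.1 (Sparse recovery). Consider the primal lasso,

$$g(u)=\tfrac12|Au-b|^2+\alpha\|u\|_{\ell^1}.$$

The walls are the coordinate hyperplanes, and all pieces have Hessian $A^TA$. The signed support along (1.1) therefore changes at most $C(A)$ times, for all $b$, all $\alpha\ge0$ and all starting points. The matrix $A$ may have any rank. With the SCAD or minimax concave penalty in place of the $\ell^1$ norm, corollary 3.8 applies.

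Next, the dual of $\min\{\|u\|_{\ell^1}+\frac1{2\alpha}|u|^2:Au=b\}$ is the minimization of

$$g(\lambda)=\langle\lambda,b\rangle+\frac\alpha2\sum_j\big(|(A^T\lambda)_j|-1\big)_+^2 .$$

Its gradient flow is the linearized Bregman inverse scale space flow of [12]. Dividing $g$ by $\alpha$ only rescales time. So this flow also has at most $C(A)$ kicks, for all $b$ and all $\alpha>0$.

*Example* 4.2 (Polyhedral constraints). Let $K=\{\lambda:G\lambda\le\beta\}$ be non-empty and let $Q$ be symmetric positive semidefinite. The projected gradient flow of $\frac12\langle\lambda,Q\lambda\rangle+\langle b,\lambda\rangle$ on $K$ changes face at most $C(G,Q)$ times. Moreover, by theorem 3.4 with $T=\partial\chi_K$, the projected dynamical system of any analytic vector field on $K$ changes face finitely often on each compact interval of existence.

*Example* 4.3 (A cell can be revisited). Take

$$g(x)=\tfrac12(x_1^2+2x_2^2+3x_3^2)+\varepsilon(x_1+x_2+x_3)_+^2$$

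and start at $(1,-6,8)$. For $\varepsilon=0$ we get $x_1+x_2+x_3=z(1-2z)(1-4z)$ with $z=e^{-t}$. Its signs are successively $+,-,+$. By continuous dependence, this persists for small $\varepsilon>0$. The velocity has no jump.

*Example* 4.4 (The gradient structure is needed on the half-line). The operator $T(x)=(x_2+(x_1)_+,\,-x_1)$ is polyhedral and maximal monotone. Along a non-zero solution of $x'=-T(x)$, the angular velocity is $1+x_2(x_1)_+/|x|^2\ge\frac12$. The number of crossings of $\{x_1=0\}$ grows linearly with time, so the order of growth in theorem 3.4(2) is optimal.

*Example* 4.5 (Smoothness of $F$ is not enough). Let $T=\partial\chi_{[0,\infty)}$. Let $\lambda\ge0$ be a $C^\infty$ function whose positivity set has infinitely many components in $[0,1]$. It solves (3.2) with the smooth field $F(t):=\lambda'(t)$, and it has infinitely many kicks.

## 5. Conclusion

The finiteness property behind the algorithm of [17] holds for every convex PLQ function, with a bound that is uniform in the data vector and the starting point. On bounded time intervals, finiteness holds for every polyhedral maximal monotone operator with an analytic perturbation.

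We do not know whether the constant of theorem 3.7 can be bounded in terms of $m$ and $N$ alone. An efficient implementation of steps 1 and 2 of algorithm 2.1 is also left open, and no claim about running time is made here.

## 6. Appendix

### 6.1. Proof of proposition 3.1

Each polyhedron in the graph of $T$ admits, over its projection on the variable $\lambda$, a piecewise affine selection with finitely many polyhedral pieces. To see this, eliminate the coordinates of $\xi$ one at a time. At each stage the fiber is an interval, and each finite endpoint is a maximum or a minimum of finitely many affine functions. We select the point of this interval closest to zero.

Take as walls the hyperplanes describing all these pieces. On each cell $\sigma$ meeting $\operatorname{dom}T$, the operator then has an affine selection $s$. Let $\lambda\in\sigma$, $\xi\in T(\lambda)$ and $e=P_\sigma e$. For small $\delta>0$ we have $\lambda\pm\delta e\in\sigma$, and monotonicity gives

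$$\pm\langle s(\lambda\pm\delta e)-\xi,\,e\rangle\ge0.$$

Letting $\delta\to0$ yields $P_\sigma\xi=P_\sigma s(\lambda)$, which is (3.1).

If $T=\partial g$, the subgradient inequality in the directions $\pm e$ gives $\langle\xi,e\rangle=\langle\nabla g_\sigma(\lambda),e\rangle$. Since $\nabla g_\sigma$ takes its values in the range of $P_\sigma$, we obtain $P_\sigma\xi=\nabla g_\sigma(\lambda)$. ∎

### 6.2. Proof of proposition 3.2

The set $\operatorname{dom}T$ is closed, so it contains $\lambda(0)$. The function $f(t):=F(t,\lambda(t))$ is absolutely continuous. By theorem 8.1, $v$ is bounded, $v(t)$ is the element of least norm of the closed convex set

$$S(t):=f(t)-T(\lambda(t)),$$

and $\limsup_{t'\downarrow t}|v(t')|\le|v(t)|$.

The graph of $T$ is closed, so every cluster value of $v$ at $t$ lies in $S(t)$. A cluster value from the right has norm at most $|v(t)|$, and therefore equals $v(t)$. This proves right-continuity.

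For a cluster value $v_-$ from the left, (3.3) is the variational inequality of the projection of $0$ onto $S(t)$. Moreover (3.1) gives $P_\sigma(v_--v(t))=0$, where $\sigma$ is the cell of $\lambda(t)$. This proves item 2.

The derivative of the Lipschitz function $h_i\circ\lambda$ vanishes a.e. on its zero set. So for a.e. $t$ we have $v(t)=P_\sigma v(t)$, and item 1 follows from (3.1). ∎

### 6.3. Proof of lemma 3.3

We first note two situations in which a Lipschitz curve $Z$, on an interval of length at most one, can be cut into boundedly many $\varepsilon$-steady pieces.

*(a) Suppose that $|Z'|\le B'|Z|$ a.e.* By Grönwall's lemma, $Z$ vanishes everywhere or nowhere. In the second case $\widehat Z$ is $B'$-Lipschitz. So $1+B'/\varepsilon$ pieces suffice.

*(b) Suppose that a.e. $Z'\neq0$ and $|\widehat{Z'}-e|\le\delta:=\varepsilon/16$, for a fixed unit vector $e$.* Then $\langle Z,e\rangle$ is strictly increasing. Let $t_0$ minimize $|\langle Z,e\rangle|$ on the closure of the interval, and put

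$$\ell(t):=\langle Z(t)-Z(t_0),e\rangle,\qquad Y(t):=Z(t_0)+\ell(t)e.$$

The choice of $t_0$ gives $|\ell(t)|\le|\langle Z(t),e\rangle|$. The length of $Z$ between $t_0$ and $t$ is at most $2|\ell(t)|$. Hence

$$|Z-Y|\le2\delta|\ell|\le2\delta|Z|.$$

For $t\ne t_0$, both $Z$ and $Y$ are non-zero and $|\widehat Z-\widehat Y|\le4\delta=\varepsilon/4$. The point $Y$ moves monotonically along a line, so $\widehat Y$ has length at most $\pi$ on each side of $t_0$. We cut at $t_0$, and at $O(1/\varepsilon)$ other points so that $\widehat Y$ varies by at most $\varepsilon/2$ on each piece. Then $Z$ is $\varepsilon$-steady on each piece.

Now let $Z_j:=(X_1,\dots,X_j)$. By (3.4), there is $B_1=B_1(r,B)$ such that

$$|Z_j'-(0,\dots,0,X_{j+1})|\le B_1|Z_j|.\tag{6.1}$$

We prove the conclusion of the lemma for $Z_j$, and for all $\varepsilon$, by downward induction on $j$. For $j=r$ it follows from (a).

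Assume it for $Z_{j+1}$, and cut $J$ so that $Z_{j+1}$ is $\eta$-steady on each piece, where $\eta$ is chosen below. Pieces on which $Z_{j+1}\equiv0$ need no further cut. On another piece, $\widehat{Z_{j+1}}$ stays within $\eta$ of a unit vector $(a,a')$, where $a'$ is the block of $X_{j+1}$.

- If $|a|\ge2\eta$, then $|Z_j|\ge\eta|Z_{j+1}|$. Hence $|Z_j'|\le(B_1+1/\eta)|Z_j|$, and (a) applies.
- If $|a|<2\eta$, then $|Z_j|\le3\eta|Z_{j+1}|$. By (6.1), the vector $Z_j'/|Z_{j+1}|$ is within $(1+3B_1)\eta$ of $(0,\dots,0,a')$, whose norm is at least $1-2\eta$. So (b) applies if $\eta$ is small enough in terms of $\varepsilon$ and $B_1$.

The case $j=1$ is the lemma. ∎

### 6.4. Proof of theorem 3.4

Let $J\subset(0,\bar t\,)$ be an open interval of length at most one. Let $\Sigma$ be a set of cells meeting $\operatorname{dom}T$, and let $I$ be a set of walls. We say that $J$ has *type* $(\Sigma,I)$ if:

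- for a.e. $t\in J$, the point $\lambda(t)$ lies in a cell of $\Sigma$;
- on $J$, the curve meets no wall outside $I$.

We bound the number of kicks in $J$ by induction on $\#\Sigma+\#I$. If $I=\varnothing$, there is no kick. Otherwise it suffices to cut $J$ into boundedly many intervals, each of which has a smaller type or contains no kick.

**Step 1. A triangular system.** Let $P$ be the orthogonal projector onto $\operatorname{span}\{n_i:i\in I\}$. Fix $\sigma_0\in\Sigma$, and define the analytic maps

$$U_\sigma:=V_\sigma-(\mathrm{Id}-P)V_{\sigma_0},\qquad G_1:=(U_\sigma)_{\sigma\in\Sigma},\qquad G_{j+1}:=DG_j,$$

where $D:=\partial_t+V_{\sigma_0}\cdot\nabla_\lambda$. We have

$$U_\sigma-U_{\sigma_0}=V_\sigma-V_{\sigma_0},\qquad PU_\sigma=PV_\sigma,\qquad PU_{\sigma_0}=U_{\sigma_0}.\tag{6.2}$$

Put $X_j(t):=G_j(t,\lambda(t))$. Proposition 3.2 and (6.2) give $|\lambda'-V_{\sigma_0}|\le2|X_1|$ a.e. on $J$. By the chain rule,

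$$|X_j'-X_{j+1}|\le2\,\|\partial_\lambda G_j\|\,|X_1|.\tag{6.3}$$

We claim that for some $r$ and $B_0$,

$$|G_{r+1}|\le B_0(|G_1|+\dots+|G_r|)\quad\text{on the graph of }\lambda.\tag{6.4}$$

By theorem 8.3, each point of $\Omega$ has a neighborhood on which, for some $r$, the components of $G_{r+1}$ are combinations of those of $G_1,\dots,G_r$ with analytic coefficients. Applying $D$ shows that the same holds there for every larger $r$. Since the graph of $\lambda$ is compact, (6.4) follows.

Under the assumption of item 2, the maps $G_1$ and $V_{\sigma_0}$ are affine in $\lambda$ and independent of $t$. Let $W$ and $M$ be their linear parts. Then $G_{j+1}=WM^{j-1}V_{\sigma_0}$ for $j\ge1$. The Cayley–Hamilton theorem gives (6.4) with $r=m+1$. The constants in (6.3) and (6.4) then depend only on $W$ and $M$, hence only on $H$, the $M_\sigma$ and the normals.

By (6.3) and (6.4), lemma 3.3 applies to $X_1,\dots,X_r$.

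**Step 2. Choice of the accuracy.** Where it is defined, $\widehat{X_1}$ belongs to the compact set

$$\mathcal S:=\{u=(u_\sigma)_{\sigma\in\Sigma}:\ |u|=1,\ Pu_{\sigma_0}=u_{\sigma_0}\}.$$

We attach a radius $\varepsilon(u)>0$ to each $u\in\mathcal S$.

- *First kind: all the $u_\sigma$ are equal.* Their common value $p$ satisfies $p=Pp\neq0$. Choose $i\in I$ with $\langle n_i,p\rangle\ne0$, and set $\varepsilon(u):=|\langle n_i,p\rangle|/(2|n_i|)$.
- *Second kind: the $u_\sigma$ are not all equal.* Let $d\le2$ be the least distance between two distinct values, and set $\varepsilon(u):=d^2/30$.

The open balls with these centers and radii cover $\mathcal S$. Apply lemma 3.3 with $\varepsilon$ smaller than a Lebesgue number of this cover. This number depends only on $\#\Sigma$ and the normals.

On each resulting interval $J'$, either $X_1\equiv0$, or $X_1$ has no zero and $|\widehat{X_1}-u|<\varepsilon(u)$ for a fixed $u\in\mathcal S$.

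**Step 3. The two simple cases.** If $X_1\equiv0$ on $J'$, then $P\lambda'=0$ a.e. by (6.2). Each $h_i\circ\lambda$ with $i\in I$ is constant, so $J'$ contains no kick.

Suppose that $u$ is of the first kind, and let $i$ be the chosen wall. For a.e. $t\in J'$ we have $(h_i\circ\lambda)'=\langle n_i,U_\sigma\rangle$, where $\sigma$ is the current cell. This number is non-zero and has the sign of $\langle n_i,p\rangle$. So wall $i$ is met at most once, and one cut leaves intervals of smaller type.

**Step 4. The second kind.** Write $\epsilon:=\varepsilon(u)$, and consider on $J'$ the rescaled velocity

$$z(t):=\frac{v(t)-(\mathrm{Id}-P)V_{\sigma_0}(t,\lambda(t))}{|X_1(t)|}.$$

It is right-continuous. For a.e. $t$ it lies within $\epsilon$ of $u_\sigma$, where $\sigma$ is the current cell. Since $2\epsilon<d$, it follows that for every $t$ it lies within $\epsilon$ of exactly one element $p(t)$ of the finite set $\{u_\sigma:\sigma\in\Sigma\}$. The function $p$ is constant on a right neighborhood of each time.

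Suppose that a value $p_-\neq p(t)$ is taken at times increasing to $t$. Along a subsequence of these times, $v$ tends to some $v_-$ and $z$ tends to some $z_-$ with $|z_--p_-|\le\epsilon$. By proposition 3.2, the vector

$$z_--z(t)=\frac{v_--v(t)}{|X_1(t)|}$$

lies in the range of $P$. As $Pz(t)=Pv(t)/|X_1(t)|$, inequality (3.3) becomes $\langle z_--z(t),Pz(t)\rangle\ge0$. Therefore

$$|Pz_-|^2\ge|Pz(t)|^2+|z_--z(t)|^2\ge|Pz(t)|^2+(d-2\epsilon)^2 .$$

Replacing $z_-$ and $z(t)$ by $p_-$ and $p(t)$ changes each of $|Pz_-|^2$ and $|Pz(t)|^2$ by at most $3\epsilon$. Since $(d-2\epsilon)^2>6\epsilon$, we obtain

$$|Pp_-|>|Pp(t)|.$$

Let $\varphi:=|Pp|$. We have shown that, for $t'$ close to any given $t$:

- if $t'\ge t$, then $p(t')=p(t)$;
- if $t'<t$, then $p(t')=p(t)$ or $\varphi(t')>\varphi(t)$.

Thus $\varphi$ is non-increasing at each point, and hence on $J'$. On an interval where $\varphi$ is constant, $p$ is locally constant, and hence constant. So $J'$ splits into at most $\#\Sigma$ intervals on which $p$ is constant.

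On such an interval, the cells with $u_\sigma\ne p$ are occupied only for a null set of times. There is at least one such cell, so the type is smaller. This completes the induction.

Between two kicks, $\lambda$ stays in one cell $\sigma$ and solves $\lambda'=V_\sigma(t,\lambda)$, so it is analytic. This proves item 1. Under the assumption of item 2, every constant above depends only on $H$, the $M_\sigma$ and the normals. ∎

### 6.5. Proof of proposition 3.6

We use induction on $\dim E+\#I+\#\Sigma$. If $I=\varnothing$ there is no kick, so assume $I\ne\varnothing$. The constants $C$, $C_j$, $c_j$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the datum. They do not depend on the parameter $\varepsilon$ used below.

Call a subinterval of $J$ *reducible* in each of three cases:

- some wall is not met on it;
- some mode is not used on it;
- its length is bounded in terms of the datum.

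By the induction hypothesis or by (D1), a reducible interval contains boundedly many kicks. It suffices to cut $J$ into boundedly many intervals that are reducible or free of kicks.

We may assume that every mode is used on $J$. Then the graph on $\Sigma$ whose edges are the changes of mode is connected. Let

$$E_0:=\{e\in E:\langle n_i,e\rangle=0\text{ for all }i\in I\}.$$

This subspace is parallel to every $L(t)$. So (D3) and connectedness give

$$\langle e,Q_\sigma e\rangle\ \text{ is independent of }\sigma,\quad\text{for every }e\in E_0.\tag{6.5}$$

**Step 1. Removing a common eigenvector.** Suppose that a unit vector $e\in E_0$ is an eigenvector of every $Q_\sigma$. We fix such a vector in terms of the datum alone.

Let $y$ be the projection of $\lambda$ onto $e^\perp$. It has the same kicks as $\lambda$. Since $\nabla g_\sigma(y+ae)-\nabla g_\sigma(y)$ is a multiple of $e$, the curve $y$ satisfies (D2) for the restrictions of the $g_\sigma$ to $e^\perp$. At a kick, $g_\sigma-g_{\sigma'}$ vanishes on $L(t)$, so the jump of $v$ is orthogonal to $e$. Hence $y$ satisfies (D3) as well, and the induction hypothesis applies to it.

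From now on we assume that there is no such vector. For a unit vector $\theta$, set

$$w_\sigma(\theta):=|Q_\sigma\theta-\langle\theta,Q_\sigma\theta\rangle\theta|.$$

By compactness, there is $c_0>0$ such that

$$\max_i|\langle n_i,\theta\rangle|+\max_\sigma w_\sigma(\theta)\ge c_0\quad\text{whenever }|\theta|=1.\tag{6.6}$$

Since $w_\sigma(\theta)\le|Q_\sigma\theta|$, we also have

$$\max_i|\langle n_i,x\rangle|+\max_\sigma|Q_\sigma x|\ge c_0|x|\quad\text{for all }x\in E.\tag{6.7}$$

**Step 2. Three ranges of speed.** In mode $\sigma$ we have $v'=-Q_\sigma v$. The projection of $v=-\nabla g_\sigma(\lambda)$ onto $\ker Q_\sigma$ is a vector $k_\sigma$ that does not depend on $\lambda$. Let $\mu_0>0$ be a lower bound for the non-zero eigenvalues of all the $Q_\sigma$. In mode $\sigma$,

$$(|v|^2)'\le-2\mu_0|v-k_\sigma|^2,\qquad|v'|\le C|v-k_\sigma|,\qquad|v|\ge|k_\sigma|.\tag{6.8}$$

At a kick, (D3) gives

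$$|v(t+)|^2+|v(t+)-v(t-)|^2\le|v(t-)|^2.\tag{6.9}$$

So the speed is non-increasing. At kicks we set $v(t):=v(t+)$.

Let $k:=\max_\sigma|k_\sigma|$. Cut $J$ into at most three intervals, on which respectively

$$|v|>2k,\qquad k\le|v|\le2k,\qquad|v|<k.$$

The third is reducible, because a mode with $|k_\sigma|=k$ cannot be used on it. We treat the second in step 3, and the first in steps 4 to 6.

**Step 3. Nearly constant speed.** If $k=0$, the curve is constant on the second interval. Let $k>0$ and $\varepsilon\in(0,1)$. Cut the interval into $O(\varepsilon^{-2})$ pieces on each of which $|v|^2$ decreases by at most $\varepsilon^2k^2$. Pieces of length at most one are reducible, so consider a longer piece.

By (6.8) and (6.9), on this piece we have $\int|v-k_\sigma|^2\,dt\le C\varepsilon^2k^2$, where $\sigma$ is the current mode. Moreover each jump of $v$ has norm at most $\varepsilon k$.

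Take any subinterval of length one. By (6.8) and (D1), $v$ varies on it by at most $C\varepsilon k$. By the integral bound, $v$ comes within $C\varepsilon k$ of some $k_\sigma$ on it. Hence $v$ stays within $C_1\varepsilon k$ of the finite set $\{k_\sigma\}$ on the whole piece.

The values of $v$, together with the segments that fill its jumps, form a connected set. This set lies in a union of $\#\Sigma$ balls of radius $(C_1+1)\varepsilon k$. Therefore

$$v=p+O(\varepsilon k)\quad\text{on the whole piece},$$

where $p$ is any one value of $v$. In particular $|p|\ge k$.

If wall $i$ is met at two different times, integrating $v$ between them gives $|\langle n_i,p\rangle|\le C\varepsilon k$. If mode $\sigma$ is used at times $t$ and $t'\ge t+1$, the identity

$$Q_\sigma(\lambda(t')-\lambda(t))=v(t)-v(t')$$

gives $|Q_\sigma p|\le C\varepsilon k$.

Fix $\varepsilon$ small in terms of the datum. By (6.7), either some wall is met at most once on the piece, or some mode is used only within an interval of length one. At most two more cuts leave reducible intervals.

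**Step 4. Exponentially decaying speed.** Let $J_0$ be the interval on which $|v|>2k$. There $|v-k_\sigma|\ge|v|/2$, so (6.8) and (6.9) give

$$|v(t')|\le e^{-\mu_0(t'-t)/4}\,|v(t)|\quad\text{for }t\le t'\text{ in }J_0.\tag{6.10}$$

Consider the affine map

$$\Phi(x):=\big((h_i(x))_{i\in I},\ (\nabla g_\sigma(x))_{\sigma\in\Sigma}\big).$$

Its linear part $\Phi_0$ depends only on the datum, and it is injective by (6.7). Move the origin to the minimizer of $|\Phi|$, and put $\rho:=|\Phi(0)|$. Then $|\Phi(x)|^2=\rho^2+|\Phi_0x|^2$. Hence

$$|\Phi(x)|\asymp|x|+\rho,\qquad|h_i(0)|\le\rho,\qquad|\nabla g_\sigma(0)|\le\rho.\tag{6.11}$$

We always have $|v|\le|\Phi(\lambda)|$.

Suppose that $|v(t)|\le c_1|\Phi(\lambda(t))|$ at some $t\in J_0$. By (6.10), the curve travels at most $4|v(t)|/\mu_0$ during the rest of $J_0$. If $c_1$ is small enough, the largest block of $\Phi(\lambda(t))$ therefore keeps a norm greater than $|v(t)|$ during that time. If this block is $h_i$, wall $i$ is no longer met. If it is $\nabla g_\sigma$, mode $\sigma$ is no longer used.

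There are finitely many walls and modes. So the part of $J_0$ after the infimum of such times $t$, if there are any, is reducible. On the remaining part,

$$c_1|\Phi(\lambda)|<|v|\le|\Phi(\lambda)|.\tag{6.12}$$

Let $\varepsilon\in(0,1)$ be a new parameter, fixed in step 6. By (6.11), there is $C_2$ such that $|v|>C_2\rho/\varepsilon$ implies $\lambda\ne0$ and $\rho\le\varepsilon|\lambda|$. By (6.10), the times at which $c_1\rho<|v|\le C_2\rho/\varepsilon$ form an interval of length $O(1+\log(1/\varepsilon))$. It is reducible once $\varepsilon$ is fixed.

It remains to treat an interval $J_1$ on which

$$|v|\asymp|\lambda|>0,\qquad\eta:=\rho/|\lambda|\le\varepsilon.\tag{6.13}$$

By (6.10) and (6.13), we have $\eta(s)\le Ce^{-\mu_0(t-s)/4}\eta(t)$ for $s\le t$ in $J_1$. Thus

$$\int_{\inf J_1}^t\eta(s)\,ds\le C\eta(t).\tag{6.14}$$

**Step 5. The direction of $\lambda$ has bounded length on $J_1$.** By (6.11), every non-empty intersection of walls contains a point of norm at most $C\rho$. Evaluating (D3) at such a point gives $|g_\sigma(0)-g_{\sigma'}(0)|\le C\rho^2$ for consecutive modes. By connectedness, after subtracting a common constant from all the $g_\sigma$, we have

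$$|g_\sigma(0)|\le C\rho^2\quad\text{for all }\sigma\in\Sigma.\tag{6.15}$$

On $J_1$, with $\sigma$ the current mode, define

$$\theta:=\widehat\lambda,\qquad r:=\langle\theta,Q_\sigma\theta\rangle,\qquad w:=w_\sigma(\theta),\qquad R:=\frac{2g_\sigma(\lambda)}{|\lambda|^2}.$$

The function $R$ is continuous across kicks by (D3). From (6.11) and (6.15),

$$\frac v{|\lambda|}=-Q_\sigma\theta+O(\eta),\qquad R=r+O(\eta),\qquad|\theta'|\le w+\eta.\tag{6.16}$$

Since $|Q_\sigma\theta|^2=r^2+w^2$, between kicks we have

$$R'=-2\frac{|v|^2}{|\lambda|^2}-2R\,\frac{\langle\theta,v\rangle}{|\lambda|}=-2w^2+O(\eta).\tag{6.17}$$

Let $\Lambda$ be the finite set of all eigenvalues of all the $Q_\sigma$. If $r\notin\Lambda$, then $\mu_-<r<\mu_+$ for two consecutive elements $\mu_\pm$ of $\Lambda$, and

$$0\le\langle\theta,(Q_\sigma-\mu_-)(Q_\sigma-\mu_+)\theta\rangle=w^2-(r-\mu_-)(\mu_+-r).$$

In all cases, therefore, $\operatorname{dist}(r,\Lambda)\le Cw^2$.

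Put $\widetilde R(t):=R(t)-C_3\int_{\inf J_1}^t\eta$, with $C_3$ large. By (6.14), (6.16) and (6.17),

$$\widetilde R'\le-(w^2+\eta),\qquad\operatorname{dist}(\widetilde R,\Lambda)\le C(w^2+\eta),\qquad|\widetilde R|\le C.$$

Lemma 8.4 gives $\int_{J_1}\sqrt{w^2+\eta}\,dt\le C$. As $\eta\le1$, it follows that

$$\int_{J_1}(w+\eta)\,dt\le C.\tag{6.18}$$

**Step 6. A wall or a mode disappears.** By (6.18), we can cut $J_1$ into $O(1/\varepsilon)$ pieces on each of which $\int(w+\eta)\,dt\le\varepsilon$. On each piece, $\theta$ varies by at most $\varepsilon$. A piece that misses a wall is reducible, so let $J_2$ be a piece on which every wall is met.

At a time when wall $i$ is met, $|\langle n_i,\theta\rangle|\le\eta\le\varepsilon$. Hence $\max_i|\langle n_i,\theta\rangle|\le C\varepsilon$ throughout $J_2$. For small $\varepsilon$ this has two consequences.

First, by (6.6), there is a mode $\sigma_*$ with $w_{\sigma_*}(\theta(t))\ge c_0/2$ for all $t\in J_2$.

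Second, $\theta$ stays within $C\varepsilon$ of a fixed vector of $E_0$. By (6.5), we then have $r=r_0+O(\varepsilon)$, with $r_0$ independent of the time and the mode. So (6.16) yields

$$\frac{|v|^2}{|\lambda|^2}=r_0^2+w^2+O(\varepsilon)\quad\text{on }J_2.\tag{6.19}$$

Suppose that $\sigma_*$ is used at a time $t$ with $[t-\sqrt\varepsilon,\,t]\subset J_2$. For $s$ in this interval we have $|v(s)|\ge|v(t)|$. We also have $|\lambda(s)|\le e^{C\sqrt\varepsilon}|\lambda(t)|$, by (6.13). Then (6.19) gives, outside the kicks,

$$w(s)^2\ge w(t)^2-C\sqrt\varepsilon\ge c_0^2/16$$

for small $\varepsilon$. It follows that $\varepsilon\ge\int_{J_2}w\,dt\ge c_0\sqrt\varepsilon/4$. This is false once $\varepsilon$ is small in terms of the datum, and we fix such an $\varepsilon$.

So $\sigma_*$ can be used only during the first $\sqrt\varepsilon$ time units of $J_2$. One cut leaves reducible intervals, which completes the induction. ∎

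### 6.6. Proof of theorem 3.7

By theorems 8.1 and 8.2, the trajectory exists, is unique, and solves (3.2) with $T=\partial g$ and $F=0$. We check that it is a descent curve, with the cells of $\operatorname{dom}g$ as modes and the polynomials (2.1).

Condition (D1) is theorem 3.4(2). Condition (D2) follows from propositions 3.1 and 3.2.

Let $t$ be a kick between arcs lying in the cells $\sigma$ and $\sigma'$. The cell of $\lambda(t)$ is contained in the closures of both. On it, therefore, $g_\sigma=g=g_{\sigma'}$. This cell is relatively open in $L(t)$, so the two polynomials agree on $L(t)$. Together with (3.3), this is (D3).

There are at most $3^N$ cells. Each $Q_\sigma$ is determined by the Hessian of a piece and a subfamily of the normals. So only finitely many families $(Q_\sigma)$ can arise once the normals and the Hessians are given, and one $\kappa$ serves for all of them. Proposition 3.6 now gives the bound on the number of kicks.

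We turn to the algorithm. Suppose that $\lambda_k$ is the initial point or the position at a kick. The next arc of the trajectory has the form (2.2) and satisfies (2.3). Conversely, by uniqueness, an arc that satisfies (2.3) on $(0,\Delta)$ coincides there with the trajectory. So step 1 has exactly one answer, and $\Delta_k$ is the time until the next kick. Step 4 is reached after at most $C+1$ iterations.

If $\nabla g_\sigma(\lambda_k)$ is in the range of $Q_\sigma$, then $\gamma_\sigma(t)\to\bar\lambda$ and $\gamma_\sigma'(t)\to0$. The graph of $\partial g$ is closed, so $0\in\partial g(\bar\lambda)$. Otherwise $|\gamma_\sigma'|$ is bounded below by a positive constant. Since $(g\circ\gamma_\sigma)'=-|\gamma_\sigma'|^2$, we get $\inf g=-\infty$. ∎

### 6.7. Proof of corollary 3.8

Define $g_\sigma$ from $g$ by (2.1). Apply theorem 3.4(2) with $F(t,\lambda)=\mu\lambda$ and $T=\partial g_0$. As in appendix 6.6, the curve satisfies (D1)–(D3), except that now only $Q_\sigma+\mu\,\mathrm{Id}$ is known to be positive semidefinite. In particular $e^{-\mu t}|v(t)|$ is non-increasing.

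We first show that $\lambda$ converges. For a quadratic polynomial $q$ and a bounded set, there are constants $q_*$ and $C$ with $|q-q_*|\le C|\nabla q|^2$ on that set. Indeed, one takes the critical value for $q_*$ if there is one, and otherwise $|\nabla q|$ is bounded away from zero.

So the bounded function $\varphi:=g\circ\lambda$ satisfies $\varphi'=-|v|^2$ and $\operatorname{dist}(\varphi,\Lambda)\le C|v|^2$, for a finite set $\Lambda$. By lemma 8.4, $|v|$ is integrable. Hence $\lambda$ has a limit, which we take as the origin. Also

$$|v(t)|\le e^\mu\int_{t-1}^t|v|\longrightarrow0.$$

Discard a bounded initial interval, after which only those walls and modes occur that occur at arbitrarily late times. These walls contain $0$, and these modes satisfy $\nabla g_\sigma(0)=0$.

The curve $y(t):=e^{-\mu t}\lambda(t)$ has the same kicks as $\lambda$ with respect to these walls. In mode $\sigma$ it solves $y'=-(Q_\sigma+\mu\,\mathrm{Id})y$. This is the gradient flow of the convex polynomial $g_\sigma+\frac\mu2|\cdot|^2$.

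At a kick, the two polynomials agree on the linear subspace $L(t)$. The jump of $v$ is orthogonal to $L(t)$, and hence to $\lambda(t)$. So $y'=e^{-\mu t}(v-\mu\lambda)$ satisfies the inequality in (D3). Thus $y$ is a descent curve, and proposition 3.6 applies. ∎

## 7. Glossary of notations

- **(i)** $|x|$ is the Euclidean norm, $\widehat x=x/|x|$, and $a_+=\max(a,0)$. The cardinality of a set $S$ is $\#S$.
- **(ii)** $\|M\|$ is the operator norm, and $M^\dagger$ is the Moore–Penrose inverse.
- **(iii)** A polyhedron is a finite intersection of closed half-spaces. $B_\infty$ is the unit ball of $\ell^\infty$.
- **(iv)** For a closed convex set $K$, $\Pi_K$ is the Euclidean projection onto $K$. The function $\chi_K$ equals $0$ on $K$ and $+\infty$ elsewhere.
- **(v)** $a\asymp b$ means $a\le Cb$ and $b\le Ca$.
- **(vi)** To *cut* an interval is to remove finitely many points and keep the resulting open intervals. Each removed point accounts for at most one kick.

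## 8. Mathematical background

**Theorem 8.1** [1, Thm. 3.1 and Prop. 3.3]. *Let $T$ be maximal monotone on $\mathbb R^m$, let $f$ be absolutely continuous on $[0,\bar t\,]$, and let $\lambda_0\in\operatorname{dom}T$. The problem $\lambda'\in f-T(\lambda)$, $\lambda(0)=\lambda_0$, has a unique absolutely continuous solution. This solution is Lipschitz and stays in $\operatorname{dom}T$. At every $t<\bar t$ it has a right derivative $v(t)$, which is the element of least norm of $f(t)-T(\lambda(t))$. Moreover $|v(t')|\le|v(t)|+\int_t^{t'}|f'|$ for $t\le t'$.*

**Theorem 8.2** [13, Prop. 10.21, Thm. 12.17 and Prop. 12.30]. *A convex PLQ function $g$ is lower semicontinuous. Its subdifferential is a polyhedral maximal monotone operator, and $\operatorname{dom}\partial g=\operatorname{dom}g$.*

**Theorem 8.3** [10, Chap. II]. *The ring of germs of real analytic functions at a point of $\mathbb R^d$ is Noetherian.*

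The last statement is the classical length argument of Łojasiewicz, in the form we need.

**Lemma 8.4.** *Let $\varphi$ be locally absolutely continuous on an interval, let $a\ge0$ be measurable, and let $\Lambda\subset\mathbb R$ be finite and non-empty. Assume that a.e.*

$$|\varphi|\le B,\qquad\varphi'\le-a^2,\qquad\operatorname{dist}(\varphi,\Lambda)\le Ba^2.$$

*Then $\int a\,dt\le\sqrt B\int_{-B}^B\operatorname{dist}(x,\Lambda)^{-1/2}\,dx<+\infty$.*

*Proof.* On $\{\varphi\in\Lambda\}$ we have $\varphi'=0$ a.e., and hence $a=0$ a.e. Almost everywhere else, $a>0$ and

$$a\le-\varphi'/a\le-\sqrt B\,\varphi'\operatorname{dist}(\varphi,\Lambda)^{-1/2}.$$

Integrate, and use the monotone change of variable $x=\varphi(t)$. ∎
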